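# ONE ACTUATOR AT A TIME, ONE EXTRA DIMENSION: WHAT IT COSTS TO LEARN ACTUATOR INTERACTIONS WITHOUT OBSERVING THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Torques add at each instant, but their effects over a time step do not. A joint transition therefore contains an interaction residual that appears in no single-actuator transition. We ask whether this residual can be learned from single-actuator data, and at what cost. For smooth torque-driven systems it can be recovered exactly, although for general control-affine systems it cannot. We then determine the minimax error of predicting an unseen joint action. With $N$ noisy transitions of length $h$, state dimension $d$ and smoothness $\beta\ge2$, the standardised error has order

$$N^{-\beta/(2\beta+d)}+(h/N)^{\beta/(2\beta+d+1)},$$

uniformly over all sufficiently short steps. One non-adaptive design and one explicit estimator attain this rate for every joint action. No single-actuator collector improves on it, even with adaptivity and arbitrary state restoration. For the action with every actuator at full amplitude, engaging any proper subset simultaneously does not improve it either. Withholding joint actions thus costs only a constant factor up to $N\asymp h^{-(2\beta+d)}$. Beyond that budget it has a polynomial cost, and the error decays like regression in one extra dimension, whatever the number of actuators.

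## 1 INTRODUCTION

A compositional world model must predict how actuators behave together after observing them separately. Anonymous (2027) studies this problem for torque-driven systems by writing a joint transition as the passive transition, plus the single-actuator responses, plus a residual. That work concerns the states at which the responses must be observed. It attributes the residual to contact and time discretisation, and measures it at 1.7–13.6% of the actuated response. It also notes that, in general dynamics, a term proportional to $a_ia_j$ can be added to the transition map without changing any single-actuator record.

A predictor that sums responses keeps the residual however much data it receives. This leaves a question: *can single-actuator data reveal the interaction itself, and how much more data does that take than observing it?*

The natural approach is to recover the continuous-time dynamics, where additivity is exact. Existing theory gives this approach an error floor. At sampling step $h$, a general $\beta$-smooth vector field can be recovered only to accuracy of order $h^\beta$, even from noiseless transitions at every state (Schötz, 2024; Schötz & Siebel, 2024). Section 3 shows that the same floor affects joint prediction for general control-affine systems.

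We divide the question into three. Is the interaction determined for torque-driven systems? How accurately can it be estimated? Can a better collector do more?

For the first, we use the fact that the recorded velocity is the derivative of the recorded position. This gives a linear equation for the instantaneous acceleration, whose coefficients involve derivatives of the transition map. For the second, we estimate the equation in weak form. Differentiating noisy data costs two dimensions in the regression exponent, and averaging along the target trajectory recovers one. For the third, we construct forces that cancel along every trajectory a collector may execute but accumulate along the target trajectory. They show that the remaining dimension cannot be recovered.

**Contributions.** (1) We give an exact composition rule at a finite step (Section 3). (2) We construct an estimator with no discretisation floor and bound its error for all joint actions (Section 4). (3) We prove a matching lower bound against all adaptive single-actuator collectors, and locate the budget at which joint data become more valuable (Section 5). The matching bounds are the main result.

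## 2 PROBLEM SETTING

**Torque-driven systems.** The state is $s=(q,v)\in\mathbb R^n\times\mathbb R^n$, with $d=2n$, and there are $2\le m\le n$ actuators. An action $a\in[-1,1]^m$ is held for time $h$, during which

$$\dot q=v,\qquad \dot v=f_a(s):=\theta_0(s)+\sum_{j=1}^m a_j\theta_j(s).\tag{1}$$

All the functions $\theta_j$ are unknown. We write $X_a(s)=(v,f_a(s))$ for the vector field and $F_a=(Q_a,V_a)$ for its time-$h$ map. An action is *joint* if at least two entries are nonzero. For an integer $\beta\ge2$ and a constant $L\ge2$, the class $\mathcal C$ consists of systems whose $\theta_j$ are $C^\beta$, with all partial derivatives of orders $0,\dots,\beta$ bounded in norm by $L$.

**Standardised increments.** Predicting $F_a$ is equivalent to predicting $Y_a=(W_a,U_a)$, defined by

$$W_a=\frac{Q_a-q-hv}{h^2}=\int_0^1(1-u)f_a(x(hu))\,du,\qquad U_a=\frac{V_a-v}{h}=\int_0^1f_a(x(hu))\,du,\tag{2}$$

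where $x(t)$ is the trajectory from $s$. For systems in $\mathcal C$ and $t\le1$, the variational equations bound the flow's spatial derivatives of orders $1,\dots,\beta$. The chain rule in (2) then gives

$$\|Y_a\|_{C^\beta}\le C\qquad\text{for all }a\text{ and all }h\le1.\tag{3}$$

**Collectors.** At each of $N$ steps, a collector chooses any state $s_i$ and an action $a_i$, possibly at random and using all earlier observations. It observes

$$y_i=(y_i^q,y_i^v)=Y_{a_i}(s_i)+\sigma\xi_i,$$

where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian vectors. The collector has *order* $k$ if each $a_i$ has at most $k$ nonzero entries. Order one includes every actuator–state pairing. If the noise is read as process noise, it also includes reset-only and state-carrying collection.

**Joint prediction.** The context $\rho$ is a bounded, compactly supported probability density that is bounded below on some ball. The error of a predictor and the minimax error are

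$$\mathcal E_a(\hat Y)=\mathbb E\int\|\hat Y(s)-Y_a(s)\|\,\rho(s)\,ds,\qquad R_k(a)=\inf\ \sup_{\theta\in\mathcal C}\mathcal E_a(\hat Y).$$

The infimum runs over collectors of order $k$ and predictors, both of which may depend on $a$. Constants may depend on $n,m,\beta,L,\sigma,\rho$, but never on $N$, $h$ or $\theta$.

**Resolution.** For $N\ge2$ and $0<h\le1$, define $\lambda\ge1$ and $\kappa$ by

$$\kappa=1+h\lambda,\qquad N=\lambda^{2\beta+d}\kappa.\tag{4}$$

The data will resolve cells of width $1/\lambda$, and one transition crosses about $\kappa$ cells. We have $\kappa\le2\lambda$ and

$$\lambda^{-\beta}\asymp r_{N,h}:=N^{-\beta/(2\beta+d)}+(h/N)^{\beta/(2\beta+d+1)}.$$

## 3 WHEN SINGLE-ACTUATOR TRANSITIONS DETERMINE THE INTERACTION

Two examples show what an exact rule must use. First take $\ddot q_1=a_1$ and $\ddot q_2=\varepsilon a_2v_1$. From a state with $v_1=0$, no single-actuator transition depends on $\varepsilon$, yet the second entry of $U_a$ is $\varepsilon ha_1a_2/2$. Probes at the same state are therefore insufficient, and summing responses can leave an error of order $h$.

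Next take the first-order control-affine system

$$\dot x_1=1+a_1,\qquad \dot x_2=\varepsilon a_2\sin(2\pi x_1/h).$$

If $a_2=0$, the parameter $\varepsilon$ is absent. If $a_1=0$, the sine is integrated over a full period. Thus no single-actuator transition depends on $\varepsilon$, at any state or amplitude. Under $a=(-1,1)$, however, the increment of $x_2$ divided by $h$ is $\varepsilon\sin(2\pi x_1/h)$. Bounded $C^\beta$ norms permit $\varepsilon\asymp h^\beta$, so an error of this order is unavoidable.

The kinematic equation $\dot q=v$ removes this ambiguity.

**Theorem 1 (Exact composition).** *Consider systems (1) with $C^1$ coefficients and complete flows.*

*(a) At every state, $(\partial_vQ_a)f_a=V_a-(\partial_qQ_a)v$. Equivalently,*

$$(I+h\,\partial_vW_a)f_a=U_a-h(\partial_qW_a)v.\tag{5}$$

*(b) Suppose that $\partial_vQ_a$ is invertible on a dense subset of an open set $O$, for each $a\in\{0,e_1,\dots,e_m\}$. Then these $m+1$ transition maps on $O$ determine every joint transition whose trajectory stays in $O$.*

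*(c) The hypothesis of (b) holds with $O=\mathbb R^d$ for all systems in $\mathcal C$ when $h\le h_0$, for a constant $h_0>0$. For a real-analytic system, it holds for every $h>0$ outside a discrete set.*

The rule is to solve (5) for each actuator, combine the resulting accelerations as in (1), and integrate. It obtains the interaction from the way single-actuator transitions vary with the state. Appendix A gives the proof and shows that exceptional steps can occur.

## 4 LEARNING THE INTERACTION FROM A FINITE BUDGET

### 4.1 PROTOCOL

Let $\Omega_0$ be a closed ball containing the support of $\rho$, and let $\Omega_i$ be the concentric ball with radius larger by $i$. For each transition independently, draw an actuator $j_i$ and an amplitude $\alpha_i\in[-1,1]$, independently and uniformly, and set $a_i=\alpha_ie_{j_i}$. Draw $s_i$, independently of $\alpha_i$, from a known density $p(\cdot\mid j_i)$. We require

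$$p(s\mid j)\ge p_0>0\qquad\text{for all }s\in\Omega_3\text{ and all }j.\tag{6}$$

This is a quantitative form of the per-actuator context coverage of Anonymous (2027). The uniform density on $\Omega_3$ satisfies it.

### 4.2 FROM TRANSITIONS TO JOINT PREDICTIONS

Put $\bar a=(1,a)$ and stack $\theta=(\theta_0,\dots,\theta_m)$, so that $f_a=(\bar a^\top\otimes I)\theta$. Multiply (5) by each entry of $\bar a$ and average over the protocol's actions. This gives $A\theta=b$, where

$$A=\mathbb E_a\big[\bar a\bar a^\top\otimes(I+h\,\partial_vW_a)\big],\qquad b=\mathbb E_a\big[\bar a\otimes(U_a-h(\partial_qW_a)v)\big].$$

By (3), $A=\Sigma\otimes I+O(h)$, with $\Sigma=\operatorname{diag}(1,\frac1{3m},\dots,\frac1{3m})$.

Choose a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Set $K_\lambda(z)=\lambda^dK(\lambda z)$ and $p_i=p(s_i\mid j_i)$. For $s\in\Omega_2$, define

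$$\hat A(s)=\Sigma\otimes I+\frac hN\sum_{i=1}^N\frac{\bar a_i\bar a_i^\top}{p_i}\otimes\Big(y_i^q\,\nabla_vK_\lambda(s-s_i)^\top\Big),$$

$$\hat b(s)=\frac1N\sum_{i=1}^N\frac{\bar a_i}{p_i}\otimes\Big(y_i^vK_\lambda(s-s_i)-h\,y_i^q\;v_i^\top\nabla_qK_\lambda(s-s_i)\Big).$$

To predict from $s\in\Omega_0$, integrate (1) with $\hat\theta=\hat A^{-1}\hat b$. Let $\hat Y_a(s)$ be the resulting standardised increment, projected onto the centred ball of radius $2(m+1)L$, which contains the true value. Return zero if $\hat A$ is singular somewhere on $\Omega_2$ or the trajectory leaves $\Omega_2$.

**Theorem 2 (One dataset predicts every composition).** *There are $h_0,C>0$, which may also depend on $p_0$, such that for all $h\le h_0$ and $N\ge2$,*

$$\sup_{\theta\in\mathcal C}\ \sup_{a\in[-1,1]^m}\mathcal E_a(\hat Y_a)\le C\,r_{N,h}.$$

Two cancellations give this rate (Appendix B). The coefficients $A$ and $b$ have only $\beta-1$ derivatives, but their leading smoothing errors cancel when the equation is solved, leaving bias $O(\lambda^{-\beta})$. The pointwise noise in $\hat\theta$ is larger, of order $\lambda^{-\beta}\sqrt\kappa$. A prediction averages this noise over about $\kappa$ cells, which removes the factor $\sqrt\kappa$.

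## 5 THE COST OF WITHHOLDING JOINT ACTIONS

A collector might try to improve on Theorem 2 by adapting its pairing, concentrating on the target, or probing several actuators together.

**Theorem 3 (The extra dimension is necessary).** *Fix a joint action $a^*$. There are $c,h_1,N_1>0$, which may depend on $a^*$, such that the following hold for $h\le h_1$ and $N\ge N_1$.*

*(a) $R_1(a^*)\ge c\,r_{N,h}$.*

*(b) If $\|a^*\|_1>k$, then $R_k(a^*)\ge c\,r_{N,h}$, even when $\theta_1,\dots,\theta_m$ are known.*

*(c) If $Nh^{2\beta+d}\le1$, then $R_m(a^*)\ge c\,r_{N,h}$.*

The construction (Appendix C) divides part of the context into thin tubes along the target trajectories and hides one bit in each. The associated force oscillates across the tubes. Every permitted action that is affected by this force moves across the oscillations, which reduces its signal by a factor $\kappa$. The target action follows a tube and receives the full effect.

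Part (b) applies to $a^*=(1,\dots,1)$ with $k=m-1$. For this target, data from all proper subsets of actuators give the same rate as single-actuator data.

**Corollary 4 (When joint data help).** *For every joint action $a^*$, sufficiently small $h$ and sufficiently large $N$,*

$$R_1(a^*)\asymp N^{-\beta/(2\beta+d)}+(h/N)^{\beta/(2\beta+d+1)}.$$

*If $Nh^{2\beta+d}\le1$, then $R_1(a^*)\asymp R_m(a^*)$. Otherwise,*

$$\frac{R_1(a^*)}{R_m(a^*)}\ge c\,\big(Nh^{2\beta+d}\big)^{\beta/((2\beta+d)(2\beta+d+1))}.$$

*Proof.* The first two claims follow from Theorems 2 and 3 and $R_m\le R_1$. An unrestricted collector can execute $a^*$ at uniformly drawn states. By (3), ordinary regression then gives $R_m(a^*)\le CN^{-\beta/(2\beta+d)}$ (Stone, 1982). Dividing the second term of $r_{N,h}$ by this bound gives the last claim. ∎

## 6 DISCUSSION AND LIMITATIONS

The results cover the residual caused by holding an action for a finite time. They allow smooth compliant contact forces. They exclude constraint-based contact, where acceleration need not be affine in torque, so they do not show that the whole residual measured in MuJoCo is recoverable. The class $\mathcal C$ permits arbitrary smooth dependence on velocity, and narrower rigid-body classes may admit faster rates.

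The upper bound also holds for error averaged over random joint actions. The lower bound concerns each fixed action, and we do not determine the optimal averaged rate. The upper bound uses independently sampled states satisfying (6), and we do not prove that a physical state-carrying collector attains it. Finally, the dependence on $h$ refers to noise on standardised increments. At fixed $h$, any other nondegenerate Gaussian covariance changes only the constants.

## 7 RELATED WORK

**Compositional world models.** The collection problem and the additive decomposition come from Anonymous (2027), whose exact theory treats continuously observed linear switched systems. Wiedemer et al. (2023) give support conditions for compositional generalisation. Zhang et al. (2026) relate counterfactual error to action excitation in linear Gaussian latent dynamics. Balestriero et al. (2026) bound action–disturbance interactions as higher-order errors over short transitions. Here the interaction is estimated, with error tending to zero at a fixed step.

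**Learning from sampled flows.** Aliasing and its removal by structural restrictions are classical for linear systems (Phillips, 1973). Zeng et al. (2022) give a nonlinear sampling criterion through the Koopman spectrum. The closest statistical results are those of Schötz (2024) and Schötz & Siebel (2024). For general vector fields observed on short trajectories with unstandardised noise, they establish the root-mean-square minimax rate $(Nh^2)^{-\beta/(2\beta+d)}+h^\beta$. Our first-order example uses the periodicity mechanism behind their floor. For torque-driven composition, Corollary 4 replaces that floor by a vanishing term and identifies its exact order.

**Techniques.** Equation (5) is the position component of the classical fact that a flow preserves its generator. Mean-flow methods use related identities involving a derivative in the step length (Geng et al., 2025; Ripken et al., 2026). In the position component, that derivative is the observed velocity. Moving derivatives onto a kernel is standard in weak-form identification (Messenger & Bortz, 2021), and our bias bound is a Friedrichs-type commutator estimate. The lower bound combines Fano's method (Tsybakov, 2009) with the idea of invisible frequency directions from limited-data tomography (Quinto, 1993).

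## 8 CONCLUSION

In smooth torque-driven systems, single-actuator transitions determine the interaction between actuators. Learning it from such data costs only a constant factor until the data resolve distances shorter than one step's motion. From then on, the optimal error follows the regression rate in dimension $d+1$, and no choice of pairing improves that exponent.

## A PROOF OF THEOREM 1

**The identity.** Let $F_a^t$ be the flow of $X_a$. Differentiating $F_a\circ F_a^t=F_a^t\circ F_a$ at $t=0$ gives $DF_a\,X_a=X_a\circ F_a$. Its position component is

$$(\partial_qQ_a)v+(\partial_vQ_a)f_a=V_a.$$

Substituting $Q_a=q+hv+h^2W_a$ and $V_a=v+hU_a$ gives (5).

**Determination.** Suppose a second system has the same $m+1$ maps on $O$. The identity forces the corresponding accelerations to agree on a dense subset of $O$, and hence throughout $O$. Since $\theta_0=f_0$ and $\theta_j=f_{e_j}-f_0$, all joint vector fields agree there. Uniqueness of solutions proves (b).

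**Admissible steps.** By (3), $\partial_vQ_a=h(I+h\,\partial_vW_a)$ is everywhere invertible for small $h$, uniformly over $\mathcal C$.

For an analytic system, fix a state and one of the $m+1$ actions. The function $h\mapsto\det\partial_vQ_a$ is analytic and equals $h^n+O(h^{n+1})$ near zero, so its zeros are locally finite. At every other $h$, the determinant is a nonzero analytic function of the state, and is therefore nonzero on a dense set. Taking the union of the $m+1$ exceptional sets proves (c). ∎

**An exceptional step.** Put $\omega=2\pi/h$ and take

$$\ddot q_1=-\omega^2(1+a_1)q_1,\qquad \ddot q_2=-4\omega^2q_2+\varepsilon a_2q_1.$$

When $a_1=0$, every solution is $h$-periodic. When $a_2=0$, the parameter $\varepsilon$ is absent. No single-actuator transition therefore depends on $\varepsilon$. Under $a=(-3/4,1)$, the trajectory from $q=(1,0)$, $v=0$ has $q_2(h)=-8\varepsilon/(15\omega^2)$.

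## B PROOF OF THEOREM 2

The error is bounded, so we may assume that $N$ exceeds a constant. By (4), $\lambda\to\infty$ with $N$, uniformly in $h\le1$, and $\log N\le C\log(2\lambda)$.

**Bias.** The weights $1/p_i$ cancel the sampling densities. Integration by parts, using $\partial_qv=0$, gives on $\Omega_2$

$$\mathbb E\hat A=\bar A:=K_\lambda*A,\qquad \mathbb E\hat b=K_\lambda*b=K_\lambda*(A\theta).$$

Choose $h_0$ small enough that $\|\bar A-\Sigma\otimes I\|\le1/(12m)$. Write $\hat b-\hat A\theta=B+Z$, where

$$B(s)=\int K_\lambda(z)A(s-z)\big(\theta(s-z)-\theta(s)\big)\,dz,\qquad Z=(\hat b-\mathbb E\hat b)-(\hat A-\bar A)\theta.$$

By (3), $A(s-z)$ is a polynomial in $z$ with bounded coefficients, plus $O(\|z\|^{\beta-1})$. Likewise, $\theta(s-z)-\theta(s)$ is a polynomial without constant term, plus $O(\|z\|^\beta)$. Their product is a polynomial of degree at most $\beta-1$ without constant term, plus $O(\|z\|^\beta)$. The kernel annihilates this polynomial, so

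$$\|B\|\le C\lambda^{-\beta}.$$

Also $\|DB\|\le C$, because $A$ and $\theta$ are bounded in $C^1$.

**Uniform noise bound.** For $k=0,1,2$, the $k$th derivatives in $s$ of the random summands averaged in $\hat A$ and $\hat b$ are bounded by

$$C\lambda^{d+k}\kappa\,(1+\|\xi_i\|)\,p_i^{-1}\,\mathbf 1\{\|s-s_i\|\le1/\lambda\}.\tag{7}$$

By (6), the $l$th moment of this bound is at most $l!\,(C\lambda^{d+k}\kappa)^l\lambda^{-d}$ for $l\ge2$. At a fixed point, Bernstein's inequality therefore bounds each centred entry of the average by

$$C\lambda^{d+k}\kappa\Big(\sqrt{t\lambda^{-d}/N}+t/N\Big)$$

with probability at least $1-2e^{-t}$. For $t=C'\log N$, this is at most $C\lambda^k\eta$, where

$$\eta=\lambda^{-\beta}\sqrt{\kappa\log N}.$$

Apply a union bound for $k=0,1$ on an $N^{-3}$-net of $\Omega_2$. When $\max_i\|\xi_i\|\le N$, the bound (7) is at most $CN^2$, so passing from the net to all points costs only $C/N\le C\eta$. Hence there is an event $G$ of probability at least $1-1/N$ on which

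$$\sup_{\Omega_2}\Big(\|D^k(\hat A-\bar A)\|+\|D^kZ\|\Big)\le C\lambda^k\eta,\qquad k=0,1.$$

Since $\beta\ge2$ and $\kappa\le2\lambda$, we have $\lambda\eta\to0$ and $\eta^2\le C\lambda^{-\beta}$. On $G$, for large $N$, it follows that $\|\hat A^{-1}\|\le6m$. The difference $\hat\theta-\theta=\hat A^{-1}(B+Z)$ then has norm at most one and bounded first derivatives. Using $\hat A^{-1}-\bar A^{-1}=O(\eta)$, we also obtain

$$\hat\theta-\theta=\bar A^{-1}Z+O(\lambda^{-\beta})\qquad\text{uniformly on }\Omega_2.\tag{8}$$

After decreasing $h_0$, the true trajectories from $\Omega_0$ stay in $\Omega_1$ for one step, and on $G$ so do the estimated ones.

**Averaging along the target.** Fix $a$ and $s=(q,v)\in\Omega_0$ with $v\ne0$, and let $x(t)$ be the true trajectory. From $\ddot x=DX_a\,\dot x$ we get

$$\|\dot x(t)-\dot x(0)\|\le(e^{Ct}-1)\|\dot x(0)\|\le\tfrac12\|\dot x(0)\|\qquad(0\le t\le h_0)$$

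for small $h_0$. As $\|\dot x(0)\|\ge\|v\|$, this implies $\|x(t)-x(t')\|\ge\|v\|\,|t-t'|/2$. The set

$$S=\{(u,u')\in[0,1]^2:\ \|x(hu)-x(hu')\|\le2/\lambda\}$$

thus has area

$$|S|\le\min\Big\{1,\frac8{h\lambda\|v\|}\Big\}\le\frac{1+8/\|v\|}{\kappa}.$$

Define

$$H(u)=\int_0^u(\bar a^\top\otimes I)(\bar A^{-1}Z)(x(hu'))\,du'.$$

Both $\bar A$ and $x$ are deterministic, so $H(u)$ is an average of $N$ independent centred vectors. Before centring, each is bounded by a constant times the integral of (7), with $k=0$, along the trajectory. Square that integral and take its expectation. A pair of times contributes zero outside $S$ and at most $C\lambda^d\kappa^2$ inside $S$. By (4),

$$\mathbb E\|H(u)\|^2\le\frac{C\lambda^d\kappa^2}{N}|S|\le C\lambda^{-2\beta}\big(1+\|v\|^{-1}\big).\tag{9}$$

**The predicted transition.** On $G$, let $\hat x$ be the estimated trajectory and put

$$e(u)=\int_0^u\big[\hat f_a(\hat x(hu'))-f_a(x(hu'))\big]\,du'.$$

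At time $hu$, the velocity error is $he(u)$ and the position error is $h^2\int_0^ue$. The Lipschitz bound on $\hat f_a$ and (8) give

$$\|e(u)\|\le\|H(u)\|+C\lambda^{-\beta}+C\int_0^u\|e\|.$$

Before projection, the prediction error is $(\int_0^1e,\ e(1))$. Projection cannot increase its norm, so Grönwall's inequality yields

$$\|\hat Y_a(s)-Y_a(s)\|\le C\Big(\lambda^{-\beta}+\|H(1)\|+\int_0^1\|H\|\Big)\qquad\text{on }G.$$

The complement of $G$ contributes at most $C/N\le C\lambda^{-\beta}$ in expectation. By (9), the expected error at $s$ is at most $C\lambda^{-\beta}(1+\|v\|^{-1/2})$. The last factor is integrable against $\rho$, and all constants are uniform in $a$ and $\theta$. ∎

## C PROOF OF THEOREM 3

**Separating the target from the permitted actions.** Regard actions as vectors in $\mathbb R^n$ by appending zeros. The base system is $\ddot q=a$, with vector field $X_a^0=(v,a)$. We perturb it to

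$$f_a^\omega(s)=a+\varepsilon\,\gamma(a)\,\psi_\omega(s)\,e_1,\qquad \varepsilon=c_0\lambda^{-\beta}.$$

The functions $\psi_\omega$ are constructed below, and $c_0\le1$ is chosen last. Constants written $C$ do not depend on $c_0$.

For parts (a) and (c), relabel the actuators so that $a_1^*a_2^*\ne0$, and set

$$\gamma(a)=a_1,\qquad \ell(a)=1-a_2/a_2^*.$$

For part (b), set

$$\gamma(a)=1,\qquad \ell(a)=\frac{\|a^*\|_1-\sum_j\operatorname{sign}(a_j^*)a_j}{\|a^*\|_1-k}.$$

The latter choice perturbs only $\theta_0$. In every case $\gamma(a^*)\ne0$ and $\ell(a^*)=0$. Let $\mathcal A=\{a\in[-1,1]^m:\ell(a)\ge1\}$, which contains zero. In parts (a) and (b), every permitted action either lies in $\mathcal A$ or has $\gamma(a)=0$.

**Coordinates along the target.** Choose $s_\circ=(q_\circ,v_\circ)$ with $v_\circ\ne0$, inside a ball on which $\rho$ is bounded below. The flow-box theorem gives smooth coordinates $(\tau,z)\in\mathbb R\times\mathbb R^{d-1}$, centred at $s_\circ$, in which $X^0_{a^*}=\partial_\tau$. Write

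$$w(s,a)=Dz(s)X_a^0(s)$$

for the velocity across the target trajectories.

The vectors $(v_\circ,0),(0,e_1),\dots,(0,e_m)$ are independent, so some linear functional takes the value $\ell(a)$ at $(v_\circ,a)$ for all $a$. It annihilates $X^0_{a^*}(s_\circ)$, which spans $\ker Dz(s_\circ)$. It therefore has the form $\nu_\circ^\top Dz(s_\circ)$, giving $\nu_\circ^\top w(s_\circ,a)=\ell(a)$.

Choose $\delta>0$ so small that the box $\mathcal B=\{|\tau|,\|z\|_\infty\le3\delta\}$ lies in the chart and in the chosen ball, and

$$\nu^\top w(s,a)\ge\tfrac12\qquad\text{for }s\in\mathcal B,\ a\in\mathcal A,\ \|\nu-\nu_\circ\|\le\delta.\tag{10}$$

**Construction.** Let $g$ be a smooth probability density supported in $\|\nu-\nu_\circ\|\le\delta$, and define

$$\varphi(y)=\int g(\nu)\cos(\nu^\top y)\,d\nu,\qquad \Phi(y,w)=\int g(\nu)\frac{\sin(\nu^\top y)}{\nu^\top w}\,d\nu.$$

Then $\varphi(0)=1$ and $w^\top\nabla_y\Phi=\varphi$. These functions and their derivatives decay faster than any power of $\|y\|$, uniformly over the vectors $w$ in (10), because they are Fourier integrals of smooth compactly supported functions. Choose $y_0>0$ and then $P>2y_0$ so that

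$$\varphi(y)\ge\tfrac34,\qquad \sum_{\mu\in\mathbb Z^{d-1}\setminus\{0\}}|\varphi(y-P\mu)|\le\tfrac14\qquad\text{for }\|y\|\le y_0.\tag{11}$$

Let $\phi$ be smooth, supported in $(0,4)$, and equal to one on $[1,3]$. Let $\chi$ be smooth, supported in the interior of $\mathcal B$, and equal to one where $|\tau|,\|z\|_\infty\le2\delta$. Put $T=\kappa/\lambda=h+1/\lambda$, and choose $h_1,N_1$ so that $3T\le\delta$ and $y_0/\lambda\le\delta$. The index set

$$\mathcal J=\{(l,\mu)\in\mathbb Z\times\mathbb Z^{d-1}:\ 4T|l|\le\delta,\ P\|\mu\|_\infty\le\delta\lambda\}$$

has size $J\asymp\lambda^{d-1}/T=\lambda^d/\kappa$. For $\omega\in\{0,1\}^{\mathcal J}$, define

$$\psi_\omega(s)=\chi(s)\sum_{(l,\mu)\in\mathcal J}\omega_{l\mu}\,\phi(\tau/T-4l)\,\varphi(\lambda z-P\mu),$$

extended by zero outside $\mathcal B$. At most one $l$ contributes at each point, and the sums over $\mu$ are uniformly bounded by rapid decay. Since $1/T\le\lambda$, derivatives of $\psi_\omega$ of order $i\le\beta$ are bounded by $C\lambda^i$. All the perturbed systems therefore lie in $\mathcal C$ when $c_0$ is small.

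**Linearisation.** Let $x^0(t)$ be the base trajectory from any state $s$ under any action $a$. The perturbed acceleration differs from $a$ by at most $C\varepsilon$, so the perturbed trajectory stays within $Ch\varepsilon$ of $x^0$ during a step. As $\psi_\omega$ is $C\lambda$-Lipschitz, (2) gives

$$Y_a^\omega(s)-Y_a^0(s)=\varepsilon\gamma(a)\int_0^1\big((1-u)e_1,\ e_1\big)\,\psi_\omega(x^0(hu))\,du+O(\varepsilon^2h\lambda).\tag{12}$$

The remainder is at most $Cc_0\varepsilon/\kappa$, because $\varepsilon h\lambda\kappa\le2c_0\lambda^{2-\beta}\le2c_0$.

**Cancellation under permitted actions.** Fix $a\in\mathcal A$. Define $\Psi$ by replacing $\varphi(\lambda z-P\mu)$ with $\Phi(\lambda z-P\mu,w(s,a))$ in the formula for $\psi_\omega$. It is smooth, supported in $\mathcal B$, and bounded by $C$.

Differentiate $\Psi$ along $x^0$. The first argument of $\Phi$ contributes exactly $\lambda\psi_\omega$. The factor $\phi$ contributes $O(1/T)$, while $\chi$ and the second argument of $\Phi$ contribute $O(1)$. Since $T\le2$ and $\lambda T=\kappa$,

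$$\psi_\omega(x^0(hu))=\frac1{h\lambda}\frac{d}{du}\Psi(x^0(hu))+O(1/\kappa).$$

Integration by parts bounds the integral in (12) by $C/(h\lambda)+C/\kappa$. The integral is also bounded by $C$, and $\min\{1,1/(h\lambda)\}\le2/\kappa$. Hence

$$\sup_{s\in\mathbb R^d}\|Y_a^\omega(s)-Y_a^0(s)\|\le C\varepsilon/\kappa.\tag{13}$$

If $\gamma(a)=0$, the left side vanishes. Thus (13) holds for every permitted action in parts (a) and (b). In part (c), (4) gives $(h\lambda)^{2\beta+d}\le Nh^{2\beta+d}\le1$, so $\kappa\le2$. Then (13) follows from (12) for all actions.

**Separation under the target.** The cells

$$E_{l\mu}=\{s:\ \tau/T-4l\in[1,2],\ \|\lambda z-P\mu\|\le y_0\},\qquad (l,\mu)\in\mathcal J,$$

are disjoint, and each has $\rho$-measure at least $cT\lambda^{1-d}\ge c'/J$.

Start in $E_{l\mu}$ and apply $a^*$. Along the base trajectory, $z$ is constant and $\tau$ increases by at most $h\le T$. The factors $\chi$ and $\phi(\tau/T-4l)$ stay equal to one, so $\psi_\omega$ is constant along this trajectory. If $\omega_{l\mu}\ne\omega'_{l\mu}$, then (11) gives $|\psi_\omega-\psi_{\omega'}|\ge1/2$ there. For small $c_0$, (12) yields

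$$\|Y_{a^*}^\omega(s)-Y_{a^*}^{\omega'}(s)\|\ge|\gamma(a^*)|\,\varepsilon/4\qquad(s\in E_{l\mu}).$$

For $J\ge8$, the Varshamov–Gilbert bound supplies $M\ge2^{J/8}$ strings with pairwise Hamming distances at least $J/8$ (Tsybakov, 2009, Lemma 2.9). Their target increments are therefore pairwise at least $c_1\varepsilon$ apart in $L^1(\rho)$, for a constant $c_1>0$.

**Adaptive collection.** Fix a permitted collector, and let $\mathbb P_\omega$ be the law of its full record. Given the past, it chooses the next state and action by the same rule in every system. The chain rule for relative entropy, (13) and (4) give

$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_0)\le\frac{CN\varepsilon^2}{\sigma^2\kappa^2}\le Cc_0^2\frac{\lambda^d}{\kappa}\le Cc_0^2J.$$

By Fano's inequality, every rule for identifying a uniformly chosen string among the $M$ errs with probability at least

$$1-\frac{Cc_0^2J+\log2}{\log M}.$$

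This is at least $1/2$ when $c_0$ is small and $N_1$ is large, since $J\ge c\lambda^{d-1}$. A predictor with $L^1(\rho)$ error below $c_1\varepsilon/2$ identifies the string by choosing the nearest target increment. Some system therefore has expected error at least

$$c_1\varepsilon/4\asymp\lambda^{-\beta}\asymp r_{N,h}.$$

This proves all three parts. ∎
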